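# Finite-Sample Change Point Detection in Polynomial Time for Quantile Regression with Dependent and Heteroscedastic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Change point methods for quantile regression usually require weak dependence, a well-conditioned design and an error density bounded from below. We construct a polynomial-time procedure that needs none of these conditions. The conditional quantile is linear in $p$ covariates, with piecewise constant coefficients in a known ball. Under this restriction alone, all reported intervals contain a change point with probability at least $1-\alpha$. Power requires two further conditions: a scale-free balance between the two sides of the quantile, and a resolution bound that enters only through a logarithm. A change is then detected once $m\theta^2$ exceeds $p$ times logarithmic factors. Here $m$ is at most one eighth of the spacing, and $\theta$ is the least coverage error of a single hyperplane within distance $m$ of the change. We show that this boundary is optimal up to logarithms. For independent data that are identically distributed within segments, a refitting step attains the dimension-free localization rate $\theta^{-2}$. Finally, for the median, no polynomial-time test attains a dimension-free false alarm exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$, although exhaustive search does. Sparsity is neither assumed nor exploited, so detection requires segments longer than $p$.

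**Keywords:** Convex optimization, Finite-sample inference, Heteroscedasticity, Martingale, Structural change

# 1 Introduction

Quantile regression is often applied to series whose volatility depends on the covariates and on the past. A useful change point method must then separate a change in the conditional quantile from changes in everything else. We consider the model
$$Y_t=X_t^\top\beta_t+\epsilon_t,\qquad \mathbb P(\epsilon_t<0\mid\mathcal F_{t-1})\le\eta\le\mathbb P(\epsilon_t\le0\mid\mathcal F_{t-1}),\qquad t=1,\dots,n. \tag{1.1}$$
Here $(\mathcal F_t)$ is a filtration, $X_t\in\mathbb R^p\setminus\{0\}$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. The nonrandom coefficients change at unknown times $\tau_1<\dots<\tau_K$. With $\tau_0=0$ and $\tau_{K+1}=n$, they are constant on each $(\tau_{j-1},\tau_j]$. Covariates and error laws may depend on the past in any way.

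Wang et al. (2025) ask for a method that adapts to $K$, tolerates heteroscedasticity, works in high dimensions and is computationally efficient. Their procedures minimize a penalized check loss and exploit sparsity. The theory needs a compatibility condition and a constant lower bound on the density, and their application treats a time series as independent. Oka and Qu (2011) and Lee et al. (2018) also use density conditions.

Such conditions reflect a real limitation of the check loss. Let $X_t$ alternate between two coordinate vectors, with Gaussian errors of standard deviations $1$ and $n^{-2}$. A jump of $n^{-2}$ in the second coefficient changes the coverage of half of the later observations by a constant. Yet it changes the total check loss of any fit by at most $1/n$.

Sign-based methods avoid this difficulty. Without covariates, they give finite-sample inference on change points (Jula Vanegas et al., 2022; Fryzlewicz, 2024). With covariates, they lead to nonconvex searches over $\mathbb R^p$ (Rousseeuw and Hubert, 1999; Chernozhukov et al., 2009; Coudin and Dufour, 2009). Related efficient algorithms concern special models without change points. Diakonikolas et al. (2021) allow a general design when most responses are exactly linear, and use about $p^3$ independent observations. Compton and Schramm (2026) study unknown noise variances under a Gaussian design.

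We show that the validity and the detection rate of sign-based methods can be obtained together by convex optimization. The contributions are as follows.

First, we construct a nonnegative convex function of the coefficients whose value at the truth is controlled by a martingale. It yields finite-sample confidence regions under (1.1) and a bound on $\|\beta_t\|_2$. Under the balance and resolution conditions of Assumption B, every point of such a region fits the observed path accurately (Theorem 3.1).

Second, we obtain a segmentation procedure that solves $O(n\log n)$ convex programs. Its false positive control needs no further assumption. Under Assumption B, its detection condition is linear in $p$, for any design and any dependence (Theorem 3.2). For independent data with identically distributed segments, refitting gives a dimension-free localization rate (Theorem 3.4).

Lastly, we prove two limits. The detection condition is necessary up to logarithms, even when densities are bounded above and below (Theorem 3.6). The procedure pays the product of $p$ and $\log(1/\alpha)$, and it is NP-hard to replace the product by the sum (Theorem 3.7).

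Section 2 presents the method, Section 3 the theory and Section 4 a summary. All proofs are in the Appendix.

# 2 Methodology

We first fix notation. Intervals consist of integers, and $(u,v]$ *contains the change* $\tau_j$ if $u<\tau_j<v$. Let $\Delta_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$. The check loss is $\rho(v)=v(\eta-1\{v\le0\})$, and $U$ is uniform on $[-1,1]$. The letters $c$ and $C$ denote positive absolute constants.

The user supplies a level $\alpha\in(0,1)$, a radius $R$ and a resolution $\omega\in(0,R]$. Put
$$\mathbb B=\{b:\|b\|_2\le R\},\qquad L=2+\log(nR/\omega).$$
Dividing $(X_t,Y_t)$ by $\|X_t\|_2$ preserves (1.1). The algorithms and their analysis use the data normalized in this way.

## 2.1 A Self-Normalized Check Loss

The idea is to divide each loss by the current uncertainty of the fit in the direction $X_t$. The uncertainty is described by an ellipsoid with center $b$ and shape $\Sigma\succ0$. Define the smoothed loss $H(y;q,s)=\mathbb E\rho(y-q-sU)$.

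---

**Algorithm 1:** The self-normalized loss

**Input:** A set of times $T$ and a step size $\lambda\le1/40$. Initialize
$$\Phi(b,\Sigma)=\frac{\|b\|_2^2+\operatorname{tr}\Sigma/3}{R^2}-\frac12\log\det(\Sigma/R^2).$$
For each $t\in T$, in increasing order:

**Step 1:** Find $(b_t,\Sigma_t)$ that minimizes $\Phi$ to within $1/(400n)$.

**Step 2:** Set $q_t=X_t^\top b_t$, $s_t=(X_t^\top\Sigma_tX_t)^{1/2}$ and $\bar s_t=\max(s_t,\omega)$.

**Step 3:** Add $(\lambda/\bar s_t)\,H\big(Y_t;X_t^\top b,(X_t^\top\Sigma X_t)^{1/2}\big)$ to $\Phi(b,\Sigma)$.

**Output:** The number $B=pL/\lambda+9\lambda|T|$ and the convex function
$$V(b)=B+\sum_{t\in T}\frac{\rho(Y_t-X_t^\top b)-H(Y_t;q_t,s_t)}{\bar s_t}. \tag{2.1}$$

---

Minimizing $V$ is a weighted quantile regression. We will show that $V\ge0$ on $\mathbb B$ for every data set, while $\mathbb EV(\beta)\le B$ when the true coefficient equals $\beta$ throughout $T$.

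## 2.2 Confidence Regions

Set
$$N=16\lceil\log(2n^2/\alpha)\rceil,\qquad h=\lceil1600NpL\rceil. \tag{2.2}$$
Assign the times to $N$ folds by independent uniform labels, independent of the data.

A *block* is an interval $J=(i2^lh,(i+1)2^lh]\subset(0,n]$ with integers $i,l\ge0$. For each block $J$ and fold $k$, run Algorithm 1 on the times of $J$ in fold $k$, with $\lambda_J=(NpL/|J|)^{1/2}$. Denote the output by $(B_{J,k},V_{J,k})$.

A *grid interval* has endpoints divisible by $h$. It is the disjoint union of its maximal blocks, and at most two of these have any given length. A *window* is a set
$$(a-m,a]\cup(a+h,a+h+m]\subset(0,n],$$
where $h$ divides $a$ and $m=2^lh$. Its *hull* is $(a-m,a+h+m]$, and its blocks are the maximal blocks of its two halves.

For a grid interval or window $W$, let $B_{W,k}$ and $V_{W,k}$ be the sums over its blocks. Let $\widehat b_{W,k}\in\mathbb B$ minimize $V_{W,k}$ over $\mathbb B$ to within $B_{W,k}$. Our confidence region is a majority vote of convex sets:
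$$\mathcal C(W)=\{b\in\mathbb B:\ V_{W,k}(b)\le120B_{W,k}\text{ for more than }N/2\text{ folds }k\}.$$

## 2.3 Detection and Refinement

---

**Algorithm 2:** Multiple change point detection

**Step 1:** Reject a window $W$ if $V_{W,k}(\widehat b_{W,k})>121B_{W,k}$ for more than $N/2$ folds.

**Step 2:** Visit the hulls of the rejected windows in order of increasing length. Keep a hull if it is disjoint from those already kept.

**Step 3 (Refinement):** For each kept interval $(u,v]$, take longest blocks $J^-$ and $J^+$ in the adjacent gaps left by the kept intervals. For each fold $k$, put $b^\pm=\widehat b_{J^\pm,k}$ and
$$G_t=\operatorname{sign}\{X_t^\top(b^+-b^-)\}\big(2\eta-1\{Y_t\le X_t^\top b^-\}-1\{Y_t\le X_t^\top b^+\}\big).$$
Minimize $\sum_{u<t\le\tau}G_t$ over $u\le\tau\le v$, and take a median of the $N$ minimizers. If a gap contains no block, use the midpoint of $(u,v]$.

**Output:** The kept intervals, their number $\widehat K$ and the refined locations $\widehat\tau_j$.

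---

Step 2 is the narrowest-over-threshold rule of Baranowski et al. (2019). Algorithm 2 solves $O(n\log n)$ convex programs. Each takes a number of arithmetic operations polynomial in $n$, $p$ and $L$ (Section A.2).

# 3 Theoretical Properties

Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal F_{t-1}$.

**Assumption A.** Model (1.1) holds, and $\beta_t\in\mathbb B$ for all $t$.

**Assumption B.** (1) There is $\Lambda\ge1$ such that, almost surely, for all $t$ and $u>0$,
$$\mathbb P_t(|\epsilon_t|\le2u)\le\Lambda\min\{\mathbb P_t(0<\epsilon_t\le u),\ \mathbb P_t(-u\le\epsilon_t<0)\}.$$
(2) $\sum_t\mathbb P(|\epsilon_t|\le\omega\|X_t\|_2)\le1/n$.

Condition B(1) is unchanged when $\epsilon_t$ is multiplied by any positive $\mathcal F_{t-1}$-measurable scale, observed or not. It holds for location-scale models whose innovation density is bounded, and is bounded away from zero near the quantile. For the median, it holds with $\Lambda=4$ for all symmetric unimodal densities. Condition B(2) only fixes the resolution, and $L=O(\log n)$ whenever $R/\omega$ is polynomial in $n$.

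Since the error scales are unrestricted, the Euclidean size of a jump does not determine its visibility. We use instead the conditional coverage error and the signal
$$g_t(b)=|\mathbb P_t(Y_t\le X_t^\top b)-\eta|,\qquad \theta_j(m)=\frac1m\inf_{b\in\mathbb R^p}\sum_{t=\tau_j-m+1}^{\tau_j+m}g_t(b).$$
Thus $\theta_j(m)$ measures how badly the best single hyperplane fails around $\tau_j$. It may depend on the observed path.

## 3.1 Results for the Proposed Procedure

**Theorem 3.1.** (**Confidence regions**) Suppose Assumption A holds. Let $I$ range over the grid intervals that contain no change, and let $\beta_I$ be the coefficient on $I$.

(1) With probability at least $1-\alpha$, $\beta_I\in\mathcal C(I)$ for all $I$.

(2) If Assumption B also holds, then with probability at least $1-\alpha-1/n$, for all $I$,
$$\sup_{b\in\mathcal C(I)}\frac1{|I|}\sum_{t\in I}g_t(b)\le C\Lambda^3\sqrt{\frac{pL\log(2n/\alpha)}{|I|}}.$$

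Both statements are simultaneous in $I$, so they also apply to change-free intervals selected from the data.

**Theorem 3.2.** (**Detection**) Suppose Assumption A holds.

(1) With probability at least $1-\alpha$, every interval kept by Algorithm 2 contains a change. In particular, $\widehat K\le K$.

(2) If Assumption B also holds, then with probability at least $1-\alpha-1/n$, conclusion (1) and the following hold together. Whenever $j$ and an integer $m\le\Delta_j/8$ satisfy
$$m\,\theta_j(m)^2\ge C\Lambda^6\,pL\log(2n/\alpha), \tag{3.1}$$
some kept interval of length at most $5m$ contains $\tau_j$ and no other change. If every $j$ admits such an $m$, then $\widehat K=K$.

The procedure does not use $K$, $\Delta_j$ or $\Lambda$. Each change is detected under its own condition, whatever happens elsewhere in the series.

**Remark 3.3.** Suppose the error densities are at least $c$ on $[-1,1]$. Suppose also that, for every unit vector $v$, at least $cm$ of the $m$ unnormalized covariates on each side of $\tau_j$ satisfy $|X_t^\top v|\ge c$. Let $\kappa_j$ be the Euclidean size of the jump. Any $b$ is at distance at least $\kappa_j/2$ from one of the two coefficients, so $\theta_j(m)\gtrsim\min(\kappa_j,1)$. Table 1 uses this to compare conditions when $\kappa\le1$ and no sparsity is available. The procedures of Wang et al. (2025) also cover sparse models with $p\gg n$, which ours does not.

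Table 1: Conditions on the minimal spacing $\Delta$ for dense coefficients, up to logarithms.

| Method | Signal | Dimension | Convex programs |
|---|---|---|---|
| RDP (Wang et al., 2025) | $\Delta\kappa^2\gtrsim p$ | $\Delta\gg p^2$ | $O(n^2)$ |
| RBS (Wang et al., 2025) | $\Delta\kappa^2\gtrsim p(n/\Delta)^2$ | $\Delta\gg p^2(n/\Delta)^4$ | $O(n\log n)$ |
| Algorithm 2 | $\Delta\kappa^2\gtrsim p$ | no further condition | $O(n\log n)$, with $O(p^2)$ variables |

For the refinement, suppose the pairs $(X_t,Y_t)$ are independent and identically distributed within segments. Let $\mathcal F_{t-1}$ be generated by the earlier pairs and $X_t$. Put $\bar g_j(b)=\mathbb Eg_t(b)$ for $t\in(\tau_{j-1},\tau_j]$, and $\theta_j=\inf_b\{\bar g_j(b)+\bar g_{j+1}(b)\}$.

**Theorem 3.4.** (**Refitted estimators**) In this setting, suppose Assumptions A and B hold and $\Delta_j\theta_j^2\ge C\Lambda^6pL\log(2n/\alpha)$ for all $j$. There is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\widehat K=K$, and for all $j$ and $u\ge1$,
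$$\mathbb P\big(\mathcal E\cap\{|\widehat\tau_j-\tau_j|\ge u\}\big)\le C\exp(-u\theta_j^2/32).$$

When $\theta_j\asymp\kappa_j$, this is the oracle rate $\kappa_j^{-2}$.

**Remark 3.5.** The proofs rest on two observations. First, the martingale that controls $V(\beta)$ may have very large increments, but it is nonnegative, so Markov's inequality suffices. Second, $V$ is also nonnegative at the midpoint of $\beta$ and any competitor $b$. A small value of $V(b)$ therefore forces few responses to lie between the two hyperplanes. This controls a single $b$ along the whole path, without reordering the data or analyzing minimizers on mixed segments.

Several tools come from earlier work. Abbasi-Yadkori et al. (2012) convert regret bounds into confidence sets. Log-determinant and volume potentials appear in Tarasov et al. (1988) and Paes Leme et al. (2022). Brown and Wang (2005) smooth by the uncertainty of the fit, and Diakonikolas et al. (2021) reweight by an ellipsoidal norm. Voting across folds is the usual median device.

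## 3.2 Statistical and Computational Limits

**Theorem 3.6.** (**Detection boundary**) Let $v=\min(\eta,1-\eta)$ and $p\ge2$. Let $m$ be a multiple of $p$, and put $n=18m$. There are a fixed design and two finite families of models with independent errors that satisfy the following.

(1) Assumptions A and B hold with $R=\sqrt p$, $\omega=1/(3n^2)$ and $\Lambda=6/v$. Each error density lies in $[1/2,3/2]$ on its support, which is an interval.

(2) Models in the first family have no change. Models in the second have one change, at $n/2$, with $m\theta_1(m)^2\ge cv^2p/\log^2p$.

(3) For every test between the families, the two maximal error probabilities sum to at least $1-2/p$.

Hence (3.1) is optimal up to logarithms for fixed $\eta$ and $\alpha$. The boundary $\sqrt p$, familiar from Gaussian testing, is not attainable in this class.

The last result concerns the product of $p$ and $\log(1/\alpha)$ in (3.1). For a change of constant strength with $m\asymp n$, that condition permits $\log(1/\alpha)$ of order $n/(pL)$.

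**Theorem 3.7.** (**False alarm exponents**) Let $\eta=1/2$. Consider fixed designs and independent errors satisfying Assumptions A and B with $\Lambda=8$. We test no change against a single change at $n/2$ with $\theta_1(n/2)\ge1/4$.

(1) If $n\ge CpL$, an exhaustive search has both error probabilities at most $e^{-cn}$.

(2) Fix any $a,\gamma>0$. Suppose a randomized test has level $e^{-\gamma n}$ and power at least $2/3$ whenever $n\ge(pL)^a$. If its bit complexity is polynomial in $n$, $p$, $L$ and the bit length of the design, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

# 4 Summary

Changes in a linear conditional quantile with bounded coefficients can be detected in polynomial time, with finite-sample error control under any design and dependence. Under Assumption B, the detection condition is optimal up to logarithms. The constants are not optimized, and we report no numerical study. We do not know whether B(1) can be removed under arbitrary dependence while keeping the condition linear in $p$. The exact false alarm exponent attainable in polynomial time is also open.

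# Appendix: Proofs

## A.1 Stability of the Ellipsoid

For convex $f$, the map $(q,s)\mapsto\mathbb Ef(q+sU)$ is convex, and it is nondecreasing in $s\ge0$.

**Lemma A.1.** If $f$ is convex, $s_0,s_1>0$ and $|d|\le s_0+s_1$, then
$$\mathbb Ef\big(\sqrt{s_0s_1+d^2/4}\;U\big)\le\tfrac12\mathbb Ef(-d+s_0U)+\tfrac12\mathbb Ef(d+s_1U).$$

*Proof.* Put $s=(s_0+s_1)/2$, $e=(s_1-s_0)/2$ and $\gamma=|d|/2\le s$. The right side equals $\mathbb Ef(sU+\varsigma(d+eU))$, where $\varsigma$ is an independent random sign. If $\gamma\le|e|$, then $s_0s_1+\gamma^2\le s^2$, and Jensen's inequality finishes the proof.

Otherwise $|d+eU|\ge\gamma$, so the right side is at least $\mathbb Ef(sU+\varsigma\gamma)$. Put $r=(s^2+\gamma^2)^{1/2}$. It suffices to show that $\mathbb Ef(rU)\le\mathbb Ef(sU+\varsigma\gamma)$. Both variables are bounded and symmetric, so we need only check that
$$D(y)=\mathbb E|sU+\varsigma\gamma-y|-\mathbb E|rU-y|\ge0\qquad(y\ge0).$$
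Recall that $\mathbb E|sU-y|$ equals $(y^2+s^2)/(2s)$ for $|y|\le s$, and equals $|y|$ otherwise.

For $y\ge r$, Jensen's inequality gives $D(y)\ge0$. For $y\le s-\gamma$, we have $D(y)=(y^2+r^2)\{1/(2s)-1/(2r)\}\ge0$. Between these ranges $D''=1/(2s)-1/r<0$, so $D\ge0$ there as well. ∎

Now consider any function of the form
$$\Phi(b,\Sigma)=\sum_i\mathbb Ef_i\big(x_i^\top b+(x_i^\top\Sigma x_i)^{1/2}U\big)-\tfrac12\log\det\Sigma+\text{const}, \tag{A.1}$$
with convex $f_i$ and nonzero $x_i$. The function $\Phi(b,A^2)$ is convex in $(b,A)$ for $A\succ0$. The form (A.1) is preserved by the substitution $b=b_0+\Sigma_0^{1/2}\tilde b$, $\Sigma=\Sigma_0^{1/2}\tilde\Sigma\Sigma_0^{1/2}$. The objective of Algorithm 1 has this form, since its initial quadratic term corresponds to $f(v)=v^2/R^2$ at the coordinate vectors.

**Lemma A.2.** Suppose $(0,I)$ minimizes (A.1) to within $\varepsilon\le1/400$. For any $b$ and $A\succ0$, put $\nu=\max(\|b\|_2,\|A-I\|_{\rm op})$. Then, for $0\le\lambda\le1/40$,
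$$\Phi(b,A^2)-\Phi(0,I)\ge\lambda\nu-9\lambda^2-2\varepsilon.$$

*Proof.* First let $\nu\le1$. Put $d=b/2$, and let $\bar\Phi$ be the average of $\Phi(0,I)$ and $\Phi(b,A^2)$.

Apply Lemma A.1 to each $f_i(x_i^\top d+\cdot)$, with $s_0=\|x_i\|_2$, $s_1=\|Ax_i\|_2$ and shift $x_i^\top d$. Since $x_i^\top Ax_i\le s_0s_1$, the matrix determinant lemma gives
$$\Phi(d,A+dd^\top/4)\le\bar\Phi-\tfrac12\log(1+b^\top A^{-1}b/16).$$
If $a_1,\dots,a_p$ are the eigenvalues of $A$, convexity of the sum in (A.1) gives
$$\Phi\big(d,(I+A)^2/4\big)\le\bar\Phi-\tfrac12\sum_l\log\{1+(a_l-1)^2/(4a_l)\}.$$
Both left sides are at least $\Phi(0,I)-\varepsilon$, and $a_l\le2$. Therefore
$$\Phi(b,A^2)-\Phi(0,I)\ge\log(1+\nu^2/32)-2\varepsilon\ge\nu^2/33-2\varepsilon.$$
The claim follows from $\nu^2/33\ge\lambda\nu-9\lambda^2$.

For $\nu>1$, use convexity along the segment from $(0,I)$ to $(b,A)$. It gives the lower bound $\nu(1/33-2\varepsilon)\ge\nu/40$. ∎

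## A.2 Nonnegativity and Computation

**Lemma A.3.** For every data set, the output of Algorithm 1 satisfies $V\ge0$ on $\mathbb B$.

*Proof.* At time $t$, change coordinates so that $(b_t,\Sigma_t)$ becomes $(0,I)$. At a point $(b,A^2)$, each of the last two arguments of the new term $H$ moves by at most $s_t\nu$. The loss $\rho$ is 1-Lipschitz, and $\mathbb E|u+u'U|\le\max(|u|,|u'|)$. So the term added in Step 3 is at least $(\lambda/\bar s_t)H(Y_t;q_t,s_t)-\lambda\nu$. By Lemma A.2, $\inf\Phi$ increases by at least
$$(\lambda/\bar s_t)H(Y_t;q_t,s_t)-9\lambda^2-1/(200n).$$
Initially $\Phi\ge0$, because $y/3\ge\frac12\log y$ for $y>0$.

Now evaluate the final $\Phi$ at $b\in\mathbb B$ and $\Sigma=(\omega/n)^2I$. The value is at most
$$1+p/3+p\log(nR/\omega)+\lambda+\lambda\sum_{t\in T}\rho(Y_t-X_t^\top b)/\bar s_t.$$
Comparing this with the sum of the increments gives $\lambda V(b)\ge0$. ∎

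For the running time, write $\Sigma=A^2$. The data terms of $\Phi$ are together $(n/\omega)$-Lipschitz in $b$ and in $A$. At the minimizer, therefore, $\|b\|_2\le nR^2/\omega$, and each eigenvalue $a$ of $A$ satisfies $|2a/(3R^2)-1/a|\le n/\omega$. Thus $\|b\|_2/R$, $a/R$ and $R/a$ are at most $e^{CL}$.

We search within this convex set, so the iterates are bounded. On it, the ellipsoid method reaches the required accuracy in polynomially many operations (Grötschel et al., 1988). The same holds for minimizing $V_{W,k}$ over $\mathbb B$. Each time belongs to $O(\log n)$ blocks. There are $O((n/h)\log n)$ windows and blocks, each with $N\le h$ folds. This gives $O(n\log n)$ programs.

## A.3 The Main Probabilistic Bound

Call a grid interval or window $W$ *admissible* if none of its blocks contains a change. There are at most $n^2$ such sets. Let $\beta_J$ be the coefficient on block $J$, and put $\delta_t=\mathbb P_t(|\epsilon_t|\le\omega)$.

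**Proposition A.4.** Suppose Assumption A holds and $W$ is admissible.

(1) With probability at least $1-e^{-N/16}$, more than $15N/16$ folds satisfy
$$\sum_JV_{J,k}(\beta_J)\le120B_{W,k}, \tag{A.2}$$
where the sum is over the blocks of $W$.

(2) Suppose B(1) also holds. Outside a further event of probability $e^{-N/16}$, and provided $\sum_t\delta_t\le1$, more than $13N/16$ folds satisfy both (A.2) and
$$b\in\mathbb B,\quad V_{W,k}(b)\le121B_{W,k}\quad\Longrightarrow\quad\sum_{t\in W}g_t(b)\le C\Lambda^3\sqrt{h|W|}. \tag{A.3}$$

*Proof.* **Step 1: a nonnegative martingale.** By (1.1), there is an $\mathcal F_{t-1}$-measurable $\gamma_t\in[0,1]$ such that $\chi_t=1\{\epsilon_t<0\}+\gamma_t1\{\epsilon_t=0\}$ has conditional mean $\eta$. For every real $y$,
$$\rho(Y_t-y)-\rho(\epsilon_t)=(\chi_t-\eta)(y-X_t^\top\beta_t)+(1-\chi_t)(y-Y_t)_++\chi_t(Y_t-y)_+.$$
Let $D_t\ge0$ be the average over $U$ of the last two terms at $y=q_t+s_tU$. Let $W_k$ be the part of $W$ in fold $k$. Then
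$$M_k:=\sum_JV_{J,k}(\beta_J)+\sum_{t\in W_k}\frac{D_t}{\bar s_t}=B_{W,k}-\sum_{t\in W_k}(\chi_t-\eta)\frac{q_t-X_t^\top\beta_t}{\bar s_t}.$$
Lemma A.3 shows that $M_k\ge0$.

Condition on the fold labels. Each $M_k$ is then the terminal value of a bounded martingale started at $B_{W,k}$. At each time at most one of these martingales moves, so their products are martingales too. Hence $\mathbb E\prod_{k\in S}(M_k/B_{W,k})=1$ for every set $S$ of folds. By Markov's inequality, the probability that $M_k>120B_{W,k}$ for at least $N/16$ folds is at most
$$\binom N{N/16}120^{-N/16}\le(16e/120)^{N/16}\le e^{-N/16}.$$
This proves (1).

**Step 2: the midpoint.** Put $u_t(b)=X_t^\top(b-\beta_t)$ and
$$T(\epsilon,u)=\rho(\epsilon)+\rho(\epsilon-u)-2\rho(\epsilon-u/2)=\big(|u|/2-|\epsilon-u/2|\big)_+.$$
Apply Lemma A.3 at $(b+\beta_J)/2$ in each block. For all $b\in\mathbb B$, this gives
$$\sum_{t\in W_k}\frac{T(\epsilon_t,u_t(b))+D_t}{\bar s_t}\le V_{W,k}(b)+M_k. \tag{A.4}$$

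**Step 3: comparison with coverage.** The run for fold $k$ defines values $q_t$, $s_t$ and $D_t$ at every $t\in W$, whatever the label of $t$. With these values put
$$z_{t,k}(b)=\min\big\{1,\ (T(\epsilon_t,u_t(b))+D_t)/\bar s_t\big\}.$$
In Steps 3 and 4, $\mathbb P_t$ and $\mathbb E_t$ also condition on the labels before time $t$. This leaves the conditional law of $Y_t$ unchanged.

If $q_t\ge X_t^\top\beta_t$ and $0<\epsilon_t\le s_t/2$, then $D_t\ge s_t\mathbb E(U-1/2)_+=s_t/16$. The symmetric statement holds when $q_t\le X_t^\top\beta_t$. Treating $s_t\ge\omega$ and $s_t<\omega$ separately, we obtain from B(1) that
$$\mathbb P_t(|\epsilon_t|\le\bar s_t)\le16\Lambda\,\mathbb E_tz_{t,k}(b)+\delta_t.$$
Write $u=u_t(b)$. If $\bar s_t<\operatorname{sign}(u)\epsilon_t\le|u|/2$, then $z_{t,k}(b)=1$. Two applications of B(1) now give
$$\mathbb P_t(|\epsilon_t|\le2|u|)\le\Lambda^2\,\mathbb P_t\big(0<\operatorname{sign}(u)\epsilon_t\le|u|/2\big)\le17\Lambda^3\,\mathbb E_tz_{t,k}(b)+\Lambda^2\delta_t.$$
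The case $u=0$ is trivial, because B(1) excludes an atom at zero.

Let $\mathcal N$ be an $(\omega/n)$-net of $\mathbb B$ with at most $(3nR/\omega)^p\le e^{pL}$ points. Let $b'\in\mathcal N$ be nearest to $b\in\mathbb B$. Then $g_t(b)\le\mathbb P_t(|\epsilon_t|\le2|u_t(b')|)+\delta_t$, and so
$$g_t(b)\le17\Lambda^3\,\mathbb E_tz_{t,k}(b')+2\Lambda^2\delta_t. \tag{A.5}$$

**Step 4: uniformity.** Put $Z_{t,k}(b)=1\{t\in W_k\}z_{t,k}(b)$, so that $\mathbb E_tZ_{t,k}=\mathbb E_tz_{t,k}/N$. Fix a set $S$ of $N/16$ folds and points $b_k\in\mathcal N$ for $k\in S$. The variable $Z_t=\sum_{k\in S}Z_{t,k}(b_k)$ lies in $[0,1]$. Hence $\mathbb E_te^{-Z_t}\le e^{-\mathbb E_tZ_t/2}$, and
$$\mathbb P\Big\{\sum_{t\in W}(\mathbb E_tZ_t/2-Z_t)>|S|(pL+5)\Big\}\le e^{-|S|(pL+5)}.$$
There are at most $(16e\cdot e^{pL})^{|S|}$ choices of $S$ and $(b_k)$. So, outside an event of probability $e^{-N/16}$, more than $15N/16$ folds satisfy
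$$\sum_{t\in W}\mathbb E_tz_{t,k}(b')\le2N\Big\{\sum_{t\in W_k}z_{t,k}(b')+pL+5\Big\}\quad\text{for all }b'\in\mathcal N. \tag{A.6}$$
Each $z_{t,k}$ is $(1/\omega)$-Lipschitz in $b$. For these folds, (A.4)–(A.6) and $\sum_t\delta_t\le1$ give
$$\sum_{t\in W}g_t(b)\le34\Lambda^3N\{V_{W,k}(b)+M_k+pL+6\}+2\Lambda^2\qquad(b\in\mathbb B).$$
Finally, $B_{W,k}\ge40pL$ and
$$\sum_kB_{W,k}=10\sum_J\sqrt{NpL|J|}\le C\sqrt{h|W|}.$$
More than $15N/16$ folds have $NB_{W,k}\le16\sum_{k'}B_{W,k'}$. Intersecting the three sets of folds proves (2). ∎

## A.4 Proofs of Theorems 3.1 and 3.2

By (2.2), $2n^2e^{-N/16}\le\alpha$. So Proposition A.4 holds for all admissible sets at once, with probability at least $1-\alpha$. Under B(2), Markov's inequality gives $\sum_t\delta_t\le1$ with probability at least $1-1/n$.

Theorem 3.1(1) follows from (A.2). Any majority of the folds includes one that satisfies (A.3), which proves Theorem 3.1(2).

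Suppose the hull of $W$ contains no change. Then all $\beta_J$ coincide, and each fold satisfying (A.2) has $V_{W,k}(\widehat b_{W,k})\le121B_{W,k}$. Thus $W$ is not rejected. The kept hulls are disjoint, so Theorem 3.2(1) follows.

Now assume (3.1). Since $\theta_j(m)\le2$, we have $m\ge h$ when $C$ is large. Choose $m'=2^lh\in[m,2m)$ and a multiple $a$ of $h$ with $a\le\tau_j\le a+h$. The corresponding window $W$ is admissible. Its hull has length at most $5m$ and lies in $(\tau_j-3m,\tau_j+3m]$. The window covers all but $h$ points of $(\tau_j-m,\tau_j+m]$, so
$$\sum_{t\in W}g_t(b)\ge m\theta_j(m)-h\qquad\text{for every }b.$$
By (3.1), this exceeds the bound in (A.3). Hence $W$ is rejected.

In Step 2 of Algorithm 2, this hull is either kept or meets a kept hull that is no longer. In both cases some kept interval of length at most $5m$ lies within $(\tau_j-8m,\tau_j+8m]$. It contains a change, and only $\tau_j$ is possible because $8m\le\Delta_j$. If this holds for every $j$, then $\widehat K\ge K$. ∎

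## A.5 Proof of Theorem 3.4

In Step 4 of Proposition A.4, condition on the earlier pairs and labels but not on $X_t$, and average (A.5) over $X_t$. Since $\sum_t\mathbb E\delta_t\le1$, the proposition holds with $\mathbb Eg_t$ in place of $g_t$. Let $\mathcal E$ be the event that this version holds for all admissible sets. On $\mathcal E$, the proof of Theorem 3.2 applies with $\theta_j$ in place of $\theta_j(m)$ and with $m=\lfloor\Delta_j/20\rfloor$.

Hence $\widehat K=K$, and each gap covers at least half of its segment. The blocks $J^\pm$ then have at least one eighth of the lengths of their segments. Each segment contains at most 15 such blocks. By (A.2), (A.3) and the signal condition, more than $5N/8$ folds satisfy
$$\bar g_j(b^-)\le\theta_j/8,\qquad\bar g_{j+1}(b^+)\le\theta_j/8. \tag{A.7}$$

Fix one of the at most 225 possible pairs of blocks, and condition on their data and labels. The observations between the two blocks keep their laws. Consider a fold that satisfies (A.7). For $t\le\tau_j$ between the blocks, monotonicity of the conditional distribution function gives
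$$\mathbb EG_t\le3\bar g_j(b^-)-\bar g_j(b^+)\le3\theta_j/8-7\theta_j/8=-\theta_j/2.$$
Similarly, $\mathbb EG_t\ge\theta_j/2$ for $t>\tau_j$.

Since $|G_t|\le2$, Hoeffding's lemma gives $\mathbb Ee^{\theta_jG_t/8}\le e^{-\theta_j^2/32}$ on the left, and the same bound for $-G_t$ on the right. Say that the fold *errs* if some location between the blocks, at distance at least $u$ from $\tau_j$, has a partial sum no larger than that at $\tau_j$. By the maximal inequality for nonnegative supermartingales, this has probability at most $2e^{-u\theta_j^2/32}$.

If the median is at distance at least $u$ from $\tau_j$, then at least $N/8$ folds satisfying (A.7) err. Markov's inequality bounds the probability of this by $16e^{-u\theta_j^2/32}$. Summing over the pairs of blocks completes the proof. ∎

## A.6 Proof of Theorem 3.6

We use moment matching, as in Lepski et al. (1999). Let $X_t$ cycle through the coordinate vectors, so that each appears $r=9m/p$ times in each half. In this proof, put $k=\lceil\log_2p\rceil$, $M=v/(8\sqrt r)$ and $d=M/(k+1)$.

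Let $\zeta$ be the piecewise linear function with $\zeta(id)=(-1)^id/4$ for $i=0,\dots,k$ that vanishes outside $(-d,M)$. Let $\varphi$ equal one on $[-v/2,v/2]$, vanish outside $[-v,v]$, and be linear in between. For $|a|\le M$, define distribution functions on $[-\eta,1-\eta]$ by
$$F^\pm_a(y)=\eta+y\pm\zeta(y)-a\varphi(y).$$
The derivatives $\zeta'$ and $\varphi'$ have disjoint supports, so the densities lie in $[1/2,3/2]$.

Independently for each coordinate, draw $i\sim\mathrm{Bin}(k,1/2)$ and set $a=id+\zeta(id)$ and $a'=id-\zeta(id)$. The responses for this coordinate have the following laws.

- In the first family, they follow $F^+_a$ in the first half and $F^-_{a'}$ in the second. Both laws have $\eta$-quantile $id$, so there is no change.
- In the second family, they follow $F^+_{a'}$ and $F^-_a$. At $id$ these functions take the values $\eta+d/2$ and $\eta-d/2$, in some order.

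In the second family, every real number has coverage error at least $d/2$ under one of the two laws. Hence $\theta_1(m)\ge d/2$, which proves (2).

All quantiles lie in $[-M,M]$. We have $\mathbb P(|\epsilon_t|\le2u)\le\min(1,6u)$, and each one-sided probability in B(1) is at least $\min(u,v/2)/2$. This proves (1).

Relative to $F_0^\pm$, the law $F_a^\pm$ has density $1+a\psi$ with $\psi=-\varphi'$. Under $F_0^\pm$, the function $\psi$ has mean zero and variance $4/v$. Expand the joint density of the $2r$ responses of one coordinate in the orthogonal products of the $\psi(Y_t)$. The coefficient of a product of $l$ factors is a monomial $f(a,a')$ of degree $l$. Its expectations under the two mixtures differ by
$$\mathbb E\big[(-1)^i\{f(id+d/4,\,id-d/4)-f(id-d/4,\,id+d/4)\}\big].$$
This is a multiple of a $k$-th finite difference, so it vanishes for $l<k$. It is always at most $2M^l$ in absolute value. The squared $L^2$ distance between the mixture densities is thus at most
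$$4\sum_{l\ge k}\binom{2r}l(4M^2/v)^l\le4\sum_{l\ge k}16^{-l}.$$
The total variation distance is at most $2\cdot4^{-k}$ for each coordinate, and at most $2/p$ in all. This proves (3). ∎

## A.7 Proof of Theorem 3.7

(1) Take an $\omega$-net of $\mathbb B$ with at most $e^{pL}$ points. For net points $b,b'$ and either half $I$ of the sample, put
$$S(b,b',I)=\sum_{t\in I}\operatorname{sign}\{X_t^\top(b-b')\}\big(1\{Y_t\le X_t^\top b\}-1/2\big).$$
By Hoeffding's inequality, all these sums are within $n/100$ of their means with probability at least $1-e^{-cn}$.

Under the null, B(2) shows that all means are at most one when $b$ is nearest to the truth. Under the alternative, every $b$ has $\sum_{t\in I}g_t(b)\ge n/16$ on some half $I$. If $b'$ is nearest to the coefficient of that half, the mean is at least $n/16-2$. So we reject when $\min_b\max_{b',I}S(b,b',I)>n/32$.

(2) We use the following theorem of Guruswami and Raghavendra (2009). For every fixed $\varepsilon\in(0,1/2)$, given linear equations $a_i^\top z=y_i$, $i\le q$, with integer coefficients, it is NP-hard to distinguish two cases:

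- (Yes) Some $z$ satisfies at least $(1-\varepsilon)q$ equations.
- (No) No real $z$ satisfies more than $q/2$ equations.

Take $\varepsilon=\min(\gamma,1/4)$. By Cramer's rule, there is an integer $P$, polynomial in the input length, with two properties. Every consistent subsystem has a solution $z$ with $\|z\|_2+\|(y_i-a_i^\top z)_{i\le q}\|_2\le2^P$. Every inconsistent subsystem has an integer combination, of $\ell_1$-norm at most $2^P$, whose left side vanishes and whose right side does not. We also take $2^P\ge\|y\|_2$. Put $R=2^P$ and $\sigma=2^{-P-2}$. Then any subsystem that can be solved to within $2\sigma$ per equation is consistent.

Use the parameter $b=(z,f)$ with $f\in\mathbb R^q$, and generate $n=2rq$ observations as follows. For each $i$, the first half has $r$ observations with $X^\top b=f_i$ and $Y=\sigma U$. The second half has $r$ observations with $X^\top b=a_i^\top z+f_i$ and $Y=y_i+\sigma U$. The copies of $U$ are independent, and their digits are generated as the test reads them. Set $\omega=\sigma/(n^2\max_t\|X_t\|_2)$. Choose a polynomially large $r$ such that $n\ge(pL)^a$ and $(2/e)^{\gamma n}\le1/3$.

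In the No case, these data follow the model with coefficients $(0,0)$ and $(0,y)$. For any $b$ and at least $q/2$ indices $i$, one of the two fitted values is wrong by more than $\sigma$. The corresponding $r$ observations have $g_t(b)=1/2$. Hence $\theta_1(n/2)\ge1/4$, and the test rejects with probability at least $2/3$.

In the Yes case, choose $z$ as above and put $f_i=y_i-a_i^\top z$. At most $\varepsilon q$ of the $f_i$ are nonzero. Consider the null model with coefficient $(z,f)$ and errors $\sigma U$, with one exception. First-half observations with $f_i\ne0$ have errors $\sigma U+f_i\xi$, where $\xi$ takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$.

All error densities are symmetric and at most $1/(2\sigma)$, and they are at least $1/(4\sigma)$ on $[-\sigma,\sigma]$. So Assumptions A and B hold with $\Lambda=8$. With probability at least $4^{-\varepsilon rq}\ge2^{-\gamma n}$, every $\xi$ equals $-1$. Given this event, the null data have exactly the law of the generated data. The test therefore rejects the generated data with probability at most $2^{\gamma n}e^{-\gamma n}\le1/3$.

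The test thus separates the two cases in randomized polynomial time. ∎
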